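# Logarithmic Regret for Online Upgrading: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit online resource allocation with paid upgrades. Jaillet, Podimata, Vakhutinsky and Zhou (2024) state that their algorithms DynUp-2 and DynUp-n have regret $O(\log T)$ and $O(n\log T)$. We show that both statements are false as written: the regrets can be $\Omega(\sqrt T)$ and $\Omega(T)$. We then obtain the stated rates from one elementary proposition about a single request type. DynUp-2 needs no change when total capacity exceeds expected demand, and one extra line otherwise. For $n$ types, a repaired algorithm attains the rate for all capacity ratios outside finitely many hyperplanes. Against the original benchmark, no algorithm attains it for all capacity ratios.

## 1. Introduction

A hotel with spare premium rooms can offer them, for a fee, to guests who asked for basic ones. A low fee may use up rooms that later guests would have bought at full price. A high fee may leave them empty. Because the guest makes the final choice, the hotel controls only the probability with which each kind of room is used.

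Jaillet, Podimata, Vakhutinsky and Zhou (2024), henceforth JPVZ, model this problem and state logarithmic regret bounds for it. Their analysis distinguishes the orders in which resources run out, builds separate martingales for ample and scarce capacity, and invokes a constant-regret theorem for the end of the horizon. This paper gives a shorter argument and corrects the statement.

### 1.1. Our Contributions and Techniques

**Results.** The main theorem of JPVZ cannot be proved as written, because it has counterexamples. We prove the following under the smoothness and scaling conditions that their proofs use (Section 2.1).

**Theorem 1 (Informal).**

1. *DynUp-2 has regret $O(\log T)$ when total capacity exceeds total expected demand. Otherwise its regret can be $\Omega(\sqrt T)$.*
2. *If its admission test is applied in every period, DynUp-2 has regret $O(\log T)$ in both regimes and on the boundary between them.*
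3. *DynUp-n can have regret $\Omega(T)$. A version with updated quotas has regret $O(n\log T)$ for all capacity ratios outside finitely many hyperplanes. Some exclusion is necessary for every algorithm.*

**Techniques.** We fix the arrival sequence and consider one request type with two quotas, one for each resource it can use. Let $w$ be the upgrade probability that is optimal in hindsight with $k$ periods left. Offering $v$ instead costs only $O((v-w)^2+1/k)$, provided $w$ stays away from $0$ and $1$.

To secure this condition, we follow a single point that never leaves the interval of feasible upgrade probabilities and rarely moves far. This point replaces all the martingale constructions of JPVZ, and it makes no distinction between ample and scarce capacity. The tools are Taylor's theorem and the inequalities of Jensen, Chebyshev and Hoeffding. For $n$ types we choose quotas by Lagrange duality and apply the same proposition $n$ times.

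### 1.2. Related Work

**Price-based Revenue Management.** The concavity bound of Lemma 1 goes back to Gallego and van Ryzin (1994). The martingale analysis of re-solving is due to Jasin and Kumar (2012) and Jasin (2014); see also Wang and Wang (2022) and Balseiro et al. (2024). Jasin (2014) also corrects a single fluid solution linearly, an idea we use in Section 4.

**Hindsight Benchmarks.** The one-half admission threshold, and the device of charging each decision its effect on a hindsight value, come from Vera and Banerjee (2021) and Vera et al. (2021). The closest technique to ours is that of Jiang et al. (2025), which builds on Bray (2025). They bound the one-period loss by a squared estimation error by editing one coordinate of a hindsight plan. Step 4 of our proof adapts that calculation.

Jiang et al. round probabilities near $0$ and $1$ and obtain $O(\log^2T)$ regret without non-degeneracy assumptions; see also Besbes et al. (2022). Zhang (2026) proves that this rate is necessary in a multi-secretary problem. Proposition 4 is the analogue for upgrades, with a different proof.

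**Upgrading Models.** Shumsky and Zhang (2009) and Yu et al. (2015) study free upgrades, and Gallego and Stefanescu (2009) also consider paid ones. Our model, the hybrid benchmark, the pricing formula and the plan of treating types in parallel are those of JPVZ.

## 2. Model

There are $n$ resources with capacities $c_i$ and prices $0<r_1<\dots<r_n$. In each of $T\ge2$ independent periods at most one request arrives. It asks for one unit of resource $i$ with probability $\lambda_i$.

The supplier may reject it, or accept it and offer resource $i+1$ for a fee $u\in[0,r_{i+1}-r_i]$. Independently of everything else, the requester takes the offer with probability $f_i(u)$ and pays $r_i+u$. Otherwise the requester receives resource $i$ and pays $r_i$. There is no offer if $i=n$ or resource $i+1$ is exhausted. If resource $i$ is exhausted, acceptance requires a free upgrade. We write $W^\pi$ for the revenue of a policy $\pi$.

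### 2.1. Model Assumptions and Notations

Each $f_i$ is a continuous decreasing bijection onto $[0,1]$, with inverse $p_i$ (see also Remark 1). To *offer $v$* means to charge $p_i(v)$, and making no offer counts as $v=0$. The expected fee is $R_i(v)=vp_i(v)$, and we put $R_n=0$. Let $v_i^\star\in(0,1)$ maximize $R_i$. We assume:

- **(A1)** Each $R_i$ is concave, and twice continuously differentiable on $(0,1)$.
- **(A2)** $c_i=\rho_iT$ for fixed $\rho_i$. Fractions of a unit cannot be sold.

JPVZ list only quasi-concavity, but their Lemmas 8 and EC.1 use concavity and second derivatives, and their Lemmas 6 and 7 use linear scaling. Section 5 shows that neither (A1) nor (A2) can simply be dropped. Constants, written $C$, depend on the instance but not on $T$.

We index a period by the number $k=T,\dots,1$ of periods left, including itself. Let $D_{i,k}$ be the number of type $i$ requests in the last $k$ periods, and let $\Lambda_i=D_{i,T}$. The forecast error is
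$$\xi_k=\sum_i|D_{i,k}-\lambda_ik|.$$
Let $\tau$ be the largest $k$ with $\xi_k>k^{2/3}$, or $0$ if there is none, and put
$$\Delta=\tau+\log T+\sum_{k=1}^T\xi_k^2/k^2 .$$
We have $\mathbb E\xi_k^2\le nk$, and Hoeffding's inequality gives $\mathbb P(\xi_k>k^{2/3})\le 2n\exp(-2k^{1/3}/n^2)$. Hence $\mathbb E\tau=O(1)$, and
$$\mathbb P(\tau=T)=O(1/T),\qquad \mathbb E\Delta=O(\log T).\tag{1}$$

## 3. Algorithm for Two Types of Resources

We describe the benchmark in Section 3.1 and analyze the algorithm in Section 3.2. The benchmark is written for general $n$, since Section 4 reuses it.

### 3.1. Benchmark Revenue Upper Bound

For $x,z\ge0$ let
$$g_i(x,z)=(x+z)\Big(r_i+R_i\Big(\frac z{x+z}\Big)\Big),\qquad g_i(0,0)=0.$$
This is the fluid revenue from keeping $x$ type $i$ requests in their class and upgrading $z$ others. It is the perspective of a nonnegative concave function. It is therefore concave and positively homogeneous, hence superadditive and nondecreasing.

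A *plan* is a vector $y=(x_1,z_1,\dots,z_{n-1},x_n)\ge0$, with the convention $z_0=z_n=0$. Its value is $G(y)=\sum_ig_i(x_i,z_i)$. The *hybrid benchmark* is $W^{\mathrm H}=\mathbb EH(c,\Lambda)$, where
$$H(c,\Lambda)=\max\{G(y):\ x_i+z_i\le\Lambda_i,\ \ x_i+z_{i-1}\le c_i\ \text{ for all }i\}.$$
The *regret* of $\pi$ is $W^{\mathrm H}-\mathbb EW^\pi$. By the next lemma, it bounds the loss against the optimal policy.

**Lemma 1.** *Every policy, even one that knows the arrivals in advance, has $\mathbb EW^\pi\le W^{\mathrm H}$.*

*Proof.* Condition on the arrivals. Let $(x_i,z_i)$ be the sum of $(1-v,v)$ over the offers $v$ made to accepted type $i$ requests. Then $\mathbb Ey$ is the expected allocation, so it is feasible. Each such request earns $g_i(1-v,v)$ in expectation. Superadditivity and Jensen's inequality bound the expected revenue by $\mathbb EG(y)\le G(\mathbb Ey)\le H(c,\Lambda)$. ∎

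Now fix a type and drop its index. Given $D$ requests, a quota $A\ge0$ of its own resource and a quota $S\ge0$ of the next one, let
$$h(A,S,D)=\max\{g(x,z):\ 0\le x\le A,\ 0\le z\le S,\ x+z\le D\}.$$
Put $M=\min\{D,A+S\}$ and, when $M>0$,
$$I=\Big[1-\frac AM,\ \frac SM\Big],\qquad w(A,S,D)=\max\Big\{1-\frac AM,\ \min\Big\{v^\star,\frac SM\Big\}\Big\}.\tag{2}$$
Thus $w$ is the point of $I$ nearest to $v^\star$, and $w\in[0,1]$.

**Lemma 2.** *The pair $(M(1-w),Mw)$ attains $h$, so $h=M(r+R(w))$. If $n=2$ and $\Lambda_2\le c_2$, then*
$$H(c,\Lambda)=r_2\Lambda_2+h_1(c_1,c_2-\Lambda_2,\Lambda_1).\tag{3}$$

*Proof.* Since $g$ is nondecreasing, we may take $x+z=M$. The quotas then say that $z/M\in I$, and concavity of $R$ gives the first claim.

Next, $g_1(x,z)=r_1(x+z)+z\,p_1(z/(x+z))$, where $p_1$ is nonincreasing and at most $r_2-r_1$. So $g_1$ grows in $z$ at rate at most $r_2$. Moving capacity from $z_1$ to $x_2$ therefore never hurts, and we may take $x_2=\Lambda_2$. ∎

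The right side of (3) is the program (HP) of JPVZ in the variables $x=Y_1(1-v_1)$ and $z=Y_1v_1$.

### 3.2. Algorithm Description and Regret Analysis

As in JPVZ, premium capacity exceeds expected premium demand.

**Theorem 2.** *Let $n=2$, $\lambda_1>0$ and $\rho_2>\lambda_2$. Then DynUp-2⁺ has regret $O(\log T)$ for every $\rho_1\ge0$. If $\rho_1+\rho_2>\lambda_1+\lambda_2$, so does DynUp-2.*

> **Algorithm 1: DynUp-2 and DynUp-2⁺.** In period $k$, let $a$ be the stock of resource 1, let $s$ be the stock of resource 2 minus $\lambda_2k$, and let $d=\lambda_1k$. Serve a type 2 request whenever possible. For a type 1 request, use the first line that applies.
>
> 1. *(DynUp-2⁺ only.)* If $a+s\le d/2$, reject.
> 2. If $a\ge1$, accept. If resource 2 is available, offer $w(a,s,d)$, clipped to $[0,1]$.
> 3. If $a<1$, give a free upgrade when $s>d/2$, and reject otherwise.

Formula (2) merges the two branches of the pricing routine of JPVZ. We read their final clipping of the fee as clipping to its allowed range. The offer when $a+s\le0$ plays no role below.

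We analyze a slightly more general rule for one type with arrival rate $\lambda>0$. Let $A_k,S_k,D_k$ be its remaining quotas and requests at the start of period $k$. The supplier sees only estimates $a_k$, $s_k$ and $d_k=\lambda k$.

> **Quota rule.** Accept if and only if $a_k+s_k>d_k/2$. On acceptance, offer $v_k=w(a_k,s_k,d_k)$, clipped to $[0,1]$.

**Proposition 1.** *Fix a constant $\delta>0$ and an arrival sequence with $\tau<T$, so that only the responses to offers are random. Suppose that $a_k,s_k$ are determined by earlier responses and lie within $\xi_k$ of $A_k,S_k$. Suppose also that each of $A_T,S_T$ is either at least $\delta T$, or is zero and always estimated exactly. Then there is a random $\sigma\in\{0,\dots,T\}$ with $\mathbb E\sigma\le C\Delta$ such that, in the periods $k>\sigma$:*

*(a) a request is rejected only if $A_k+S_k\le D_k-1$;*

*(b) every quota on which an accepted request may draw is at least $1$;*

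*(c) the total expected revenue is at least $h(A_T,S_T,D_T)-C\Delta$.*

*Proof.* Let $k_0$ be a large constant and $\kappa=\max\{\tau,k_0\}$. If $T\le k_0$, take $\sigma=T$. So assume $\kappa<T$. Write $M_k,I_k,w_k,h_k$ for the quantities of Section 3.1 at $(A_k,S_k,D_k)$.

**Step 1: Estimation errors.** Let $k>\kappa$, so that $\xi_k\le k^{2/3}$, and suppose $A_k,S_k\ge0$. A rejection implies
$$A_k+S_k-D_k\le-\lambda k/2+3\xi_k\le-1.$$
This gives (a), and shows that $M$, $I$ and $h$ change only at acceptances.

At an acceptance, $M$ drops by one. The estimate $m_k=\min\{d_k,a_k+s_k\}$ exceeds $\lambda k/2$ and is within $2\xi_k$ of $M_k$. Before clipping, $m_kv_k=\max\{m_k-a_k,\min\{v^\star m_k,s_k\}\}$ is within $3\xi_k$ of $M_kw_k$. Clipping can only bring $v_k$ closer to $w_k$. Hence
$$M_k-1\ge\frac{\lambda k}3,\qquad |v_k-w_k|\le\frac{5\xi_k}{m_k}\le\frac{10\,\xi_k}{\lambda k}.\tag{4}$$

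If a quota is zero, then $v_k=w_k\in\{0,1\}$, and only the other quota, which is at least $M_k$, is used. Each acceptance earns $r$ and lowers $h=rM$ by $r$, so $\sigma=\kappa$ works. From now on, $A_T,S_T\ge\delta T$.

**Step 2: A point that stays feasible.** Let $\gamma=\frac13\min\{\delta,v^\star,1-v^\star\}$. Since $0<M_T\le T$, both $w_T$ and $v^\star$ lie in $[3\gamma,1-3\gamma]$. Let $B_k$ indicate an upgrade in period $k$. Define
$$\omega_T=w_T,\qquad\omega_{k-1}=\omega_k+\epsilon_k,\qquad \epsilon_k=\frac{w_k-B_k}{M_k-1}\ \text{ at an acceptance},$$
with $\epsilon_k=0$ in other periods. Stop at the first (largest) index $\sigma$ with $\sigma=\kappa$ or $|\omega_\sigma-w_T|>\gamma$.

We claim that $A_k,S_k\ge0$ and $\omega_k\in I_k$ for all $k\ge\sigma$. This holds at $T$. Suppose it holds at an acceptance $k>\sigma$. As the point of $I_k$ nearest to $v^\star$, the number $w_k$ lies between $v^\star$ and $\omega_k$. By (4), for large $k_0$,
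$$w_k\in[2\gamma,1-2\gamma],\qquad A_k\ge M_k(1-w_k)\ge1,\qquad S_k\ge M_kw_k\ge1.\tag{5}$$
The acceptance moves each endpoint $e$ of $I_k$ by $(e-B_k)/(M_k-1)$. Since $w_k\in I_k$, this displacement is at most $\epsilon_k$ for the left endpoint and at least $\epsilon_k$ for the right one. So $\omega_{k-1}\in I_{k-1}$. This proves the claim, and (5) gives (b).

**Step 3: The point rarely moves far.** For $k>\kappa$, summing over acceptances $j>\max\{k,\sigma\}$,
$$\omega_{\max\{k,\sigma\}}-w_T=\sum_j\frac{w_j-v_j}{M_j-1}+\sum_j\frac{v_j-B_j}{M_j-1}.$$
By (4), the first sum has absolute value at most $30\lambda^{-2}\sum_{j>k_0}j^{-4/3}\le\gamma/2$. The second is a sum of martingale differences, with variance at most $\sum_{j>k}9/(\lambda j)^2\le9/(\lambda^2k)$.

If $\sigma\ge k$, the left side exceeds $\gamma$ in absolute value. Chebyshev's inequality gives $\mathbb P(\sigma\ge k)\le C/k$. Therefore $\mathbb E\sigma\le\kappa+C\log T\le C\Delta$.

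**Step 4: The loss in one period.** Consider an acceptance $k>\sigma$. By (5), we can subtract the unit just used from the optimal pair $(M_k(1-w_k),M_kw_k)$. The result is feasible for $h_{k-1}$. It has size $M_k-1$ and upgrade share $w_k+\epsilon_k$.

Let $L$ bound $|R''|$ on $[\gamma,1-\gamma]$. For large $k_0$ this interval contains $w_k+\epsilon_k$ and $v_k$. By Taylor's theorem,
$$
\begin{aligned}
h_k-h_{k-1}&\le r+M_kR(w_k)-(M_k-1)R(w_k+\epsilon_k)\\
&\le r+R(w_k)+(B_k-w_k)R'(w_k)+\frac L{2(M_k-1)}.
\end{aligned}
$$
Taking the conditional expectation replaces $B_k$ by $v_k$. By Taylor's theorem again,
$$R(w_k)+(v_k-w_k)R'(w_k)\le R(v_k)+\tfrac L2(v_k-w_k)^2.$$
So, by (4), the expected drop in $h$ exceeds the expected revenue $r+R(v_k)$ by at most $C(\xi_k^2/k^2+1/k)$. Summing over $k>\sigma$ and using $h_\sigma\le r_n\sigma$ gives (c). ∎

*Proof of Theorem 2.* Since $H\le r_2T$, the event $\tau=T$ contributes $O(1)$ by (1). Fix arrivals with $\tau<T$, and let $T$ be large. Proposition 1 applies to type 1 with
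$$A_T=c_1,\qquad S_T=c_2-\Lambda_2\ge\tfrac12(\rho_2-\lambda_2)T,\qquad a_k=A_k,\qquad s_k=S_k+D_{2,k}-\lambda_2k.$$
By (b) and induction, in periods $k>\sigma$ the two stocks are $A_k$ and $S_k+D_{2,k}$, every type 2 request is served, and DynUp-2⁺ acts as the quota rule. These periods alone earn, in expectation, at least
$$r_2(\Lambda_2-\mathbb E\sigma)+h_1(c_1,c_2-\Lambda_2,\Lambda_1)-C\Delta.$$
By (3), this is $H(c,\Lambda)-O(\Delta)$. Averaging over the arrivals and using (1) proves the first claim.

If $\rho_1+\rho_2>\lambda_1+\lambda_2$, then $A_T+S_T-D_T>0$. Acceptances preserve this difference, so by (a) no request is rejected while $k>\sigma$. The two algorithms agree in those periods, and the same bound holds for DynUp-2. ∎

**Remark 1.** In Steps 2–4, every offer and every use of smoothness lies within $2\gamma$ of the segment joining $v^\star$ to $w_T$, and $\gamma$ may be decreased. So Theorem 2 also holds when $\underline v=f_1(r_2-r_1)$ is positive, provided $\underline v$ is below both $v^\star$ and the initial value $w(\rho_1,\rho_2-\lambda_2,\lambda_1)$. To define the benchmark, put $p_1=r_2-r_1$ on $[0,\underline v]$.

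## 4. Algorithm for Multiple Types of Resources

In this section all $\rho_i$ and $\lambda_i$ are positive. Section 4.1 splits the benchmark into quotas that vary slowly with demand. Section 4.2 runs the quota rule for each type.

### 4.1. Decomposing the Upper Bound

The constraints of $H(\rho,\ell)$ are the nodes of a path,
$$\text{resource }1\ \overset{x_1}{\text{---}}\ \text{type }1\ \overset{z_1}{\text{---}}\ \text{resource }2\ \overset{x_2}{\text{---}}\ \cdots\ \overset{x_n}{\text{---}}\ \text{type }n.$$
The *load* of a node is the sum of its incident edges. It may not exceed $\rho_i$ at resource $i$, or $\ell_i$ at type $i$.

Fix an optimal plan $\bar y$ for $H(\rho,\lambda)$. Deleting its zero edges cuts the path into *blocks*. Call the instance *regular* if there is only one block, or if every block contains a node with slack.

If all nodes of a block are tight, the $\rho_i$ and the $\lambda_i$ in that block have equal sums. So every $\rho$ outside finitely many hyperplanes is regular. By Lemma 2, a two-type instance with $\rho_2>\lambda_2$ has one block and is always regular.

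**Lemma 3.** *For a regular instance there is a piecewise affine map $\ell\mapsto y(\ell)$ with $y(\lambda)=\bar y$ that vanishes on the zero edges of $\bar y$ and satisfies $\|y(\ell)-y(\ell')\|_\infty\le\|\ell-\ell'\|_1$. For $\ell$ near $\lambda$, the plan $y(\ell)$ is feasible for $H(\rho,\ell)$ and*
$$G(y(\ell))\ge H(\rho,\ell)-C\|\ell-\lambda\|_1^2 .$$

*Proof.* The program $H(\rho,\lambda)$ is concave and strictly feasible. So it has Lagrange multipliers $\mu_\nu\ge0$, which vanish at nodes with slack, such that $\bar y$ maximizes $G-\theta$ over $y\ge0$, where
$$\theta(y)=\sum_\nu\mu_\nu\,\mathrm{load}_\nu(y).$$
By homogeneity the maximum is $0$. Thus $G\le\theta$, with equality at $\bar y$. In particular, if $y$ is feasible for $H(\rho,\ell)$ and tight wherever $\mu_\nu>0$, then
$$H(\rho,\ell)\le\theta(y).\tag{6}$$

Choose a root in each block. Define $y(\ell)$ on the block by requiring every other node to keep the slack it has under $\bar y$. Solving from the ends toward the root changes each edge by a signed sum of distinct terms $\ell_i-\lambda_i$. This gives the Lipschitz bound.

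If every block has a node with slack, use such nodes as roots. Then, for $\ell$ near $\lambda$, the plan $y(\ell)$ is feasible and satisfies (6).

Otherwise there is one block, and all nodes are tight. If $\sum\ell_i\le\sum\rho_i$, take as root the resource with the smallest multiplier. If not, take the type with the smallest multiplier. The root then has slack $|\sum\rho_i-\sum\ell_i|$, and the two definitions agree when this is zero. Now subtract the root's multiplier from all nodes of its kind and add it to all nodes of the other kind. This preserves $\theta$ and nonnegativity, and makes the root's multiplier zero. So again $y(\ell)$ is feasible near $\lambda$ and satisfies (6).

Finally, as a function of the positive edges of $\bar y$, the difference $\theta-G$ is $C^2$ near $\bar y$ and has minimum $0$ there. Hence $\theta(y(\ell))-G(y(\ell))\le C\|\ell-\lambda\|_1^2$. ∎

### 4.2. Algorithm Description and Regret Analysis

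> **Algorithm 2: DynUp-n⁺.** Compute the map $y(\cdot)$ once. When a type $i$ request arrives in period $k$:
>
> 1. Let $\hat\Lambda$ be the vector of arrival counts in earlier periods plus $k\lambda$.
> 2. Let $a_k$ be $Tx_i(\hat\Lambda/T)$ minus the number of type $i$ requests already given resource $i$.
> 3. Let $s_k$ be $Tz_i(\hat\Lambda/T)$ minus the number of type $i$ requests already upgraded.
> 4. Apply the quota rule, but reject if its decision could require an exhausted resource.

**Theorem 3.** *On every regular instance, DynUp-n⁺ has regret $O(n\log T)$.*

*Proof.* As before, fix arrivals with $\tau<T$ and let $T$ be large. Then $\|\Lambda/T-\lambda\|_1\le T^{-1/3}$. Give type $i$ the quotas $A_{i,T}=Tx_i(\Lambda/T)$ and $S_{i,T}=Tz_i(\Lambda/T)$. In period $k$ we have $\|\hat\Lambda-\Lambda\|_1=\xi_k$. So Lemma 3 verifies the hypotheses of Proposition 1 for each type run on its own.

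Let $\sigma_i$ be the resulting indices and $\sigma=\max_i\sigma_i$. While $k>\sigma$, the stock of resource $i$ is at least $A_{i,k}+S_{i-1,k}$ (with $S_{0,k}=0$), and both terms are nonnegative. By (b), the exception in line 4 does not occur, so the algorithm agrees with the $n$ separate runs. Those runs earn at most $r_n\sigma$ in the last $\sigma$ periods, and $\mathbb E\sigma\le Cn\Delta$.

By (c), Lemma 3 and homogeneity, the expected revenue is therefore at least
$$
\begin{aligned}
\sum_ih_i(A_{i,T},S_{i,T},\Lambda_i)-Cn\Delta&\ge T\,G(y(\Lambda/T))-Cn\Delta\\
&\ge H(c,\Lambda)-C\xi_T^2/T-Cn\Delta .
\end{aligned}
$$
Average over the arrivals, using (1) and $\mathbb E\xi_T^2\le nT$. ∎

## 5. Counterexamples

This section shows why the original statement has to change. The proofs are in the appendix. Unless stated otherwise, $r_i=i$ and $f_i(u)=1-u$, so that $R_i(v)=v(1-v)$ for $i<n$. We take $T$ divisible by $8$.

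**Proposition 2.** *For $\lambda=(\frac12,\frac12)$ and $\rho=(\frac18,\frac58)$, DynUp-2 earns $\Omega(\sqrt T)$ less in expectation than DynUp-2⁺.*

DynUp-2 spends its forecast premium surplus by mid-horizon and cannot absorb later fluctuations in premium demand. Proposition 1 of JPVZ misses this loss, because the result it invokes uses a benchmark started from the algorithm's own remaining stock.

**Proposition 3.** *For $\lambda=(\frac12,\frac14,\frac14)$ and $\rho=(\frac18,\frac18,1)$, DynUp-n earns at least $T/8-o(T)$ less in expectation than a policy with fixed fees.*

DynUp-n sets its quotas from the top type down. This ignores the capacity that an upgrade frees for the type below.

Both comparisons are with online policies, so they refute the original bounds under the online, hindsight and hybrid definitions of regret alike. The next result concerns the hybrid benchmark.

**Proposition 4.** *Let $\lambda=(\frac12,\frac12)$, $c_1=T$ and $c_2\in\{T/2,\ T/2+1\}$. Every online policy has $W^{\mathrm H}-\mathbb EW^\pi=\Omega(\log^2T)$.*

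The first value of $c_2$ shows that no algorithm satisfies Theorem 3 for all $\rho$. The second shows that the hypothesis $c_2>\lambda_2T$ does not suffice without (A2).

**Proposition 5.** *If $R_1$ is smooth but only quasi-concave, DynUp-2 can earn $\Omega(T)$ less in expectation than an online policy, even with ample capacity.*

## 6. Conclusion

One estimate for a single request type gives logarithmic regret for two types and for many. It applies to DynUp-2 itself when capacity is ample, and to repaired algorithms otherwise. We prove no upper bound for irregular instances. Proposition 4 rules out a general $O(\log T)$ bound against the hybrid benchmark there. It leaves open whether a fast algorithm can stay within $O(\log T)$ of the best online policy.

## Appendix: Supplementary Materials for Section 5

Theorems 2 and 3 do not depend on this appendix.

### Proof of Proposition 2

Here
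$$g_1(x,z)=\tfrac54(x+z)-\frac{(x-z)^2}{4(x+z)}.$$
For large $T$ and $\tau<T$, Lemma 2 gives $H=2\Lambda_2+g_1(c_1,c_2-\Lambda_2)$. The two arguments differ by $\Lambda_2-T/2$, so
$$W^{\mathrm H}\ge\tfrac54(c_1+c_2)+\tfrac34\mathbb E\Lambda_2-O(1).$$
An accepted type 1 request earns at most $5/4$ in expectation. A policy that serves $Q$ type 2 requests therefore has expected revenue at most $\frac54(c_1+c_2)+\frac34\mathbb EQ$. By Theorem 2, it suffices to show that $\mathbb E[\Lambda_2-Q]=\Omega(\sqrt T)$ under DynUp-2.

Every period has a request. While all are accepted, the total stock is $k-T/4$. Thus $m_k=a_k+s_k=k/2-T/4<d_k$, and the offer is $v_k=1-a_k/m_k$, with $v_T=1/2$.

Follow this process down to $k^*=T/2+\lceil T^{1/4}\rceil$, stopping if $v_k$ leaves $[\frac14,\frac34]$. Until then both stocks are at least $1$, so all requests are indeed accepted. In one period $m$ drops by $1/2$, and $a$ drops by $(1-v_k)/2$ in expectation. So the stopped process $v_k$ is a martingale with increments at most $1/m_{k-1}$ in absolute value. Its variance at $k^*$ is $O(T^{-1/4})$.

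With probability $1-o(1)$, the process therefore reaches $k^*$ without stopping, and the premium stock is then at most $k^*/2+T^{1/4}$. The remaining premium demand is an independent $\mathrm{Bin}(k^*,\frac12)$ variable. By the central limit theorem, it exceeds $k^*/2+\sqrt T$ with probability bounded away from zero. Hence $\mathbb E[\Lambda_2-Q]=\Omega(\sqrt T)$. ∎

### Proof of Proposition 3

DynUp-n first computes $v_2=w(c_2,c_3-\Lambda_3,\Lambda_2)$, which gives $1-v_2=\min\{\frac12,c_2/\Lambda_2\}$. It then allows type 1 to use $(c_2-\lambda_2T/(1-v_2))^+=0$ units of resource 2.

The division may be a misprint for multiplication. In that case the allowance is $(c_2-\lambda_2T(1-v_2))^+$, which has expectation $o(T)$. Using expected demands to compute $v_2$ makes it zero. Under each reading, the expected revenue from types 3, 2 and 1 is at most
$$3\cdot\frac T4+\frac94\cdot\frac T4+\frac T8+o(T)=\frac{23}{16}T+o(T).$$

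Instead, serve all type 3 requests and upgrade all type 2 requests for free, which is possible because $c_3=T$. Offer $v=\frac12$ to type 1 until resource 1 or 2 runs out. By the law of large numbers, this serves $T/4-o(T)$ type 1 requests in expectation. The expected revenue is
$$3\cdot\frac T4+2\cdot\frac T4+\frac54\cdot\frac T4-o(T)=\frac{25}{16}T-o(T).\qquad∎$$

### Proof of Proposition 4

Let $S=c_2-\Lambda_2$. If $S>0$, then $\Lambda_1\ge\max\{S,T/2\}$. So the plan $(x_1,z_1,x_2)=(\Lambda_1-S^+,S^+,c_2-S^+)$ is always feasible. Since $\mathbb ES^2=O(T)$, it gives
$$W^{\mathrm H}\ge\mathbb E[\Lambda_1+S^++2x_2]-O(1).$$

Suppose a policy offers $q_k$ in period $k$ (zero if there is no offer), makes $U$ upgrades, and serves $Q$ type 2 requests. Then $\mathbb EW^\pi\le\mathbb E[\Lambda_1+2Q+U-\sum_kq_k^2]$. Also $Q\le\min\{x_2,c_2-U\}$, so $x_2-Q\ge(U-S^+)^+$. Hence
$$W^{\mathrm H}-\mathbb EW^\pi\ \ge\ \mathbb E|U-S^+|+\sum_k(\mathbb Eq_k)^2-O(1).\tag{7}$$
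We may assume $\mathbb E|U-S^+|\le\log^2T$.

Fix $k\in[T^{1/4},T^{1/2}]$. All estimates below are uniform in $k$. Let $U_k$ count the upgrades in the last $k$ periods, and put
$$\zeta=D_{2,k}-k/2,\qquad F=S+\zeta,\qquad s=F-(U-U_k),\qquad\beta=\tfrac1{10}\sqrt{k\log k}.$$
The first $T-k$ periods determine $F$ and $s$, so these are independent of $\zeta$. By the central limit theorem, $\mathbb P(F\ge\sqrt T)\ge2\alpha$ for a constant $\alpha>0$. On this event $S>0$, and so
$$U-S^+=U_k+\zeta-s.\tag{8}$$

For $x\to\infty$ with $x=o(k^{1/6})$, the probability $\mathbb P(\zeta>x\sqrt k/2)$ is asymptotic to the standard normal tail at $x$ (Feller 1968, §VII.6). Taking $x=0.4\sqrt{\log k}$ gives $\mathbb P(\zeta\ge2\beta)\ge k^{-1/4}$ for large $k$. By (8),
$$\log^2T\ \ge\ \beta k^{-1/4}\,\mathbb P(F\ge\sqrt T,\ s\le\beta),$$
so this probability is $o(1)$. The event $\mathcal E=\{F\ge\sqrt T,\ s>\beta\}$ therefore has probability at least $\alpha$. Using (8) again,
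$$\sum_{j\le k}\mathbb Eq_j=\mathbb EU_k\ \ge\ \mathbb E[\mathbf 1_{\mathcal E}(s-\zeta)]-\log^2T\ \ge\ \alpha\beta/2.$$

Hardy's inequality states that $\sum_k\big(\frac1k\sum_{j\le k}b_j\big)^2\le4\sum_kb_k^2$ for nonnegative $b_k$ (Hardy et al. 1952, Theorem 326). It yields
$$\sum_k(\mathbb Eq_k)^2\ \ge\ \frac{\alpha^2}{1600}\sum_{T^{1/4}\le k\le T^{1/2}}\frac{\log k}k=\Omega(\log^2T).$$
Together with (7), this proves the claim. ∎

### Proof of Proposition 5

Perturb $v(1-v)$ smoothly near $1/4$ so that $R''(1/4)>0$. Make the perturbation small enough in $C^1$ that $p$ still decreases and $R$ is still quasi-concave with maximizer $1/2$. Take $\lambda=(1,0)$ and $\rho=(1,\frac14)$.

DynUp-2 offers $s_k/k$ while this ratio is at most $1/2$. Stopped on leaving $[\frac18,\frac38]$, the ratio is a martingale with increments at most $1/(k-1)$ in absolute value. By Doob's maximal inequality, with probability $1-o(1)$ it stays within $T^{-1/8}$ of $1/4$ for all $k\ge\sqrt T$. So DynUp-2 has expected revenue $T(1+R(1/4))+o(T)$.

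Alternating the offers $1/4\pm\eta$ while resource 2 lasts has expected revenue
$$T\big(1+\tfrac12R(\tfrac14+\eta)+\tfrac12R(\tfrac14-\eta)\big)-o(T).$$
For a small fixed $\eta>0$, this is larger by $\Omega(T)$. ∎
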